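\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ravg}{r_{\mathrm{average}}}

\title{Equal Loads Minimize Expected Social Cost up to a Constant:\\
Truthful Scheduling Without Payments\\ for Independent Tasks on I.I.D.\ Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the scheduling of $m$ tasks on $n$ unrelated machines that receive no payments and are bound by their declarations. Gao and Zhang [2022] analyzed two truthful mechanisms, K and P, on random inputs, and asked how well an arbitrary truthful mechanism can do. We work with their inputs: all costs are independent, and each task has its own distribution, common to all machines. We determine the least expected social cost of a dominant-strategy truthful mechanism up to a universal constant factor, for every $n$, every $m$ and all distributions on the positive reals. One mechanism, which knows nothing about the distributions, is always within such a factor. It is the LP mechanism of Giannakopoulos, Koutsoupias and Kyropoulou, which gives every machine the same expected load. No regularity assumption and no extra machines are needed, although our constant is large. In contrast, K, P and all other truthful mechanisms that treat tasks separately can lose a factor $\Omega(n)$. The constant-factor guarantee extends to the expected approximation ratio when the optimal cost is concentrated within a constant factor. Without such a condition, every truthful mechanism has expected ratio $\Omega(n^{1/3})$ times the best possible for some distribution.
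\end{abstract}

\section{Introduction}

A mechanism designer has to optimize over data supplied by self-interested agents. When the agents cannot be paid, the only way to make them report honestly is to distort the outcome, and one wants to know how much distortion is needed. Koutsoupias~\cite{K14} posed this question for scheduling. Each machine privately knows its time for each task and wants to work as little as possible. A machine that overstates a time and receives the task must spend the time it declared. For total execution time, the best worst-case approximation ratio of a truthful mechanism is $\frac{n+1}{2}$, attained by a mechanism K. A simpler mechanism P has ratio $n$.

Such a ratio says little about which mechanism to use on typical inputs. Zhang~\cite{Z18} and Gao and Zhang~\cite{GZ22} therefore studied random inputs. The latter proved that K costs no more than P on any input. They also proved that the average-case ratios of K and P have a common limit when $m$ and the distributions are fixed and $n\to\infty$. They asked for a lower bound that applies to all truthful mechanisms, for better mechanisms, and for results on non-identical or correlated costs.

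The best mechanism for given distributions solves a design problem in which each agent has $m$ private parameters. That mechanism may link the tasks together and exploit every detail of the distributions. It can also cost $\Omega(n)$ times as much as the unconstrained optimum, so that optimum cannot serve as a benchmark. In this paper we find a benchmark that is correct up to a constant for all $n$, $m$ and distributions, and we show that a single known mechanism meets it.

\subsection{Our contribution}

Let the costs $t_i^j$ be independent, with $t_i^j$ drawn from an arbitrary distribution $F^j$ on $(0,\infty)$. Mechanism LP~\cite{GKK19} minimizes the largest expected load, and in doing so makes all expected loads equal. Our main result (Theorem~\ref{thm:main}) is that, for a universal constant $C$,
\[
\E[SC_{\LP}]\le C\cdot\E[SC_M]
\]
for every truthful mechanism M, including those designed for $n$, $m$ and $F^1,\dots,F^m$. Here $SC$ denotes social cost. Up to a constant, truthfulness thus costs as much as making all machines work equally long. To our knowledge, no factor below the $\frac{n+1}{2}$ inherited from the worst case was known for this comparison, for any distribution-independent mechanism. Our proof gives $C=2\cdot10^8$, which we have not tried to optimize. We also obtain the following.
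\begin{itemize}
\item The least expected social cost of a truthful mechanism is $\Theta(\inf_{x>0}\{nx+\Psi(x)\})$, where $\Psi$ is an explicit sum with one term per task.
\item For one task, K and P are within the factor $C$ of the best truthful mechanism. For many tasks, every truthful mechanism that treats tasks separately loses a factor $\Omega(n)$ on a Pareto distribution.
\item The guarantee allows correlation through a common state. It becomes $C\kappa$ if the machines' quantile functions differ by a factor of at most $\kappa$. This dependence on $\kappa$ is necessary for $\kappa\le n$.
\item For the expected ratio to the optimum, which is the measure used in~\cite{Z18,GZ22}, there are two results.
\begin{itemize}
\item LP is within $O(\kappa)$ of every truthful mechanism if the optimal cost lies in an interval $[T,\kappa T]$ with probability at least $1-1/(n^2m)$.
\item In general, no truthful mechanism is within $o(n^{1/3})$ of the best one for all distributions, even for one task.
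\end{itemize}
\end{itemize}

\subsection{Related work}

Nisan and Ronen~\cite{NR01} introduced truthful scheduling with payments. The best worst-case makespan ratio in that model is $n$ for deterministic mechanisms~\cite{CKK23} and $(\frac12+o(1))n$ for randomized ones~\cite{A26}. Binding declarations have also been studied together with transfers, under the name of monitoring~\cite{KMV15,FKV21}.

Without payments, the closest papers are~\cite{K14,Z18,GZ22}, discussed above, and that of Giannakopoulos, Koutsoupias and Kyropoulou~\cite{GKK19}. The last introduced mechanism LP, proved it truthful, and showed that it approximates the makespan within a factor $n$.\footnote{That paper also remarks that its algorithms have ratio $1$ for total cost. The remark cannot apply to mechanism LP, which for one task is P and has ratio $n$.} The mechanism and its truthfulness are theirs, and our contribution is its approximate optimality. That linking many decisions can relax incentive constraints is a principle of Jackson and Sonnenschein~\cite{JS07}.

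Comparing one mechanism with the best mechanism for each distribution is the goal of prior-independent mechanism design~\cite{DRY15}. Chawla, Hartline, Malec and Sivan~\cite{CHMS13} pursued it for makespan with payments, on the same class of inputs as ours. Their guarantees assume monotone hazard rates or compare with an optimum that has fewer machines. See~\cite{GK17,DW15,M26} for later work on Bayesian scheduling with payments. We borrow from~\cite{CHMS13} the idea of bounding, by deferred decisions, the chance that a task finds its best machines occupied. Our lower bound is a weak duality argument in the spirit of~\cite{CDW16}. Its resampling identity is a finite analogue of the Mecke formula for Poisson processes.

\section{Preliminaries}

There are $n\ge2$ machines and $m\ge1$ tasks. Machine $i$ needs time $t_i^j\in(0,\infty)$ for task $j$. A mechanism is a measurable map from declarations to probabilities $p_i^j$ with $\sum_ip_i^j=1$. If machine $i$ declares $(s_i^j)_j$, its cost is $\sum_jp_i^j\max\{t_i^j,s_i^j\}$. The mechanism is \emph{truthful} if declaring the true times minimizes this cost, whatever the others declare.

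On a truthfully declared input $\bt$, the \emph{load} of machine $i$ is $c_i=\sum_jp_i^jt_i^j$, and the \emph{work} spent on task $j$ is $\sum_ip_i^jt_i^j$. We write
\[
SC_M=\sum_ic_i,\qquad SC_{\OPT}=\sum_j\min_it_i^j,\qquad
\ravg(M)=\E\Big[\frac{SC_M}{SC_{\OPT}}\Big].
\]
Unless stated otherwise, the $t_i^j$ are independent and $t_i^j\sim F^j$. When discussing one task we omit $j$ and write $t_{(1)}\le\dots\le t_{(n)}$ for its sorted costs.

\paragraph{Mechanisms P and K \cite{K14}.} For one task, P takes $p_i$ proportional to $1/t_i$, and K takes $p_i=t_i^{-1}\int_0^{t_{(1)}}\prod_{k\ne i}(1-y/t_k)\,dy$. With several tasks, they are run separately on each. Both are truthful, and $SC_K\le SC_P$ on every input~\cite[Theorem 1]{GZ22}.

\paragraph{Mechanism LP \cite{GKK19}.} Choose an allocation that attains
\[
\mu(\bt)=\min_{\mathbf p}\max_i\sum_jp_i^jt_i^j .
\]
Every load then equals $\mu(\bt)$, and the mechanism is truthful~\cite[Section 4.1 and Theorem 4]{GKK19}. Hence $SC_{\LP}=n\mu\le n\cdot SC_{\OPT}$. For one task, LP is P.

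\paragraph{Monotone schemes.} We generate the input as $t_i^j=Q^j(z_i^j)$. The \emph{levels} $z_i^j$ are independent exponential variables of mean one, and $Q^j(z)=\inf\{t:F^j(t)\ge1-e^{-z}\}$ is positive and nondecreasing for $z>0$. A \emph{monotone scheme} consists of measurable functions $p_i^j(\bz)\ge0$ and $c_i(\bz)$ such that
\[
\sum_ip_i^j=1,\qquad c_i\ge\sum_jp_i^jt_i^j,\qquad
c_i\text{ is nondecreasing in each of }z_i^1,\dots,z_i^m.
\]
Its \emph{cost} is $\E\sum_ic_i$. Every truthful mechanism is a monotone scheme. Indeed, a machine that overstates its times pays exactly the load of a machine that truly has the declared times. This is the only consequence of truthfulness that our lower bound uses.

\paragraph{The benchmark.} The \emph{speed} of a set of machines for a task is the sum of $1/t_i$ over the set. To \emph{spread} the task over the set is to run P on it. This gives each member a load of $1/\text{speed}$, and the work is at most the largest cost in the set. For $x,v>0$ define
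\[
A_v=\Big(x+\frac vn\Big)\sum_{i:\,t_i\le v}\frac1{t_i},\qquad
V_x=\min\{v>0:A_v\ge1\}.
\]
The minimum exists because $A_v$ is nondecreasing, right-continuous and unbounded in $v$, and vanishes for $v<t_{(1)}$. In words, $V_x$ is the least $v$ such that the machines of cost at most $v$ can complete the task with load at most $x+v/n$ each. Substituting $v=nt_{(k)}/k$ shows that
\begin{equation}\label{eq:V}
t_{(1)}\le V_x\le nt_{(k)}/k\qquad\text{for all }k.
\end{equation}
With $V_x^j$ denoting this quantity for task $j$, put
\[
\Psi(x)=\sum_{j=1}^m\E V_x^j .
\]

\section{A Lower Bound for All Truthful Mechanisms}

In this section we show that every monotone scheme costs $\Omega(\min\{nx,\Psi(x)\})$. If a task goes to a machine that is unusually good at it, that machine would have had at least the same load had it been bad at the task. We can therefore charge the saving to the loads on other inputs. Since all tasks charge the same loads, we need charges that are bounded on every input and small in expectation.

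Fix $x$ and one task, write $V=V_x$, and assume $\E V<\infty$. Throughout this section, $v$ ranges over the integer powers of two with $\Pr(V>2v)>0$, and $x_v=x+v/n$. The powers of two below any $y>0$ have a sum in $[y,2y)$, so
\begin{equation}\label{eq:dyadic}
\tfrac12\E V\le\sum_vv\Pr(V>2v)\le\E V.
\end{equation}

Given $v$, call machine $i$ \emph{cheap} if $t_i\le v$ and \emph{expensive} otherwise. Let $N_v$ be the number of expensive machines. Consider the events
\[
X_v=\{V>2v\},\qquad
Y_v=\{A_v<2,\ N_v\ge n/4,\ \text{every cheap cost exceeds }x_v\}.
\]
On $X_v$ we have $A_v<1$, so every cheap cost exceeds $x_v$. By~\eqref{eq:V} we also have $N_v>n/2$ there. Thus $X_v\subseteq Y_v$ and $F(v)<1$. Define a \emph{price} and a \emph{charge} by
\[
w_v(\bt)=v\,\frac{\Pr(X_v)}{\Pr(Y_v)}\,\one_{Y_v}(\bt),\qquad
b_v(\bt)=\frac1{1-F(v)}\int_{(0,v]}\frac{w_v(\bt\oplus s)}{s}\,dF(s).
\]
Here $\bt\oplus s$ is $\bt$ with one expensive cost replaced by $s$, and $b_v=0$ if $N_v=0$. It does not matter which cost is replaced, because $w_v$ depends only on the multiset of cheap costs. Note that $w_v\le v$ and $\E w_v=v\Pr(X_v)$.

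Let $\bz^{[i]}$ be $\bz$ with $z_i$ replaced by an independent level conditioned to be expensive, and let $\bt^{[i]}$ be the resulting costs. For any nonnegative measurable functions $g_i$,
\begin{equation}\label{eq:resample}
\E\Big[\sum_{i\text{ cheap}}\frac{w_v(\bt)}{t_i}\,g_i(\bz^{[i]})\Big]
=\E\Big[b_v(\bt)\sum_{i\text{ expensive}}g_i(\bz)\Big].
\end{equation}
Indeed, given $\bz_{-i}$, the $i$th term on either side has expectation
\[
\int_{(0,v]}\frac{w_v(s,\bt_{-i})}{s}\,dF(s)\cdot\E[g_i\mid\bz_{-i},\,t_i>v].
\]

\begin{lemma}\label{lem:charge}
On every input $b_v\le 4v/(nx+v)$. Moreover, $\E b_v\le8v\Pr(X_v)/(nx)$.
\end{lemma}

\begin{proof}
Taking $g_i=1$ in~\eqref{eq:resample} gives
\begin{equation}\label{eq:bN}
\E[b_vN_v]=\E[w_vA_v]/x_v\le2v\Pr(X_v)/x_v.
\end{equation}
For any $\bt$ and $s\le v$, the input $\bt\oplus s$ can lie in $Y_v$ only if $s>x_v$. For $\bt\in X_v$ this condition is also sufficient: $A_v$ grows by less than $1$, and at least $(n-1)/2\ge n/4$ machines remain expensive. Hence $b_v$ takes its maximum value at every point of $X_v$. As $N_v>n/2$ there, \eqref{eq:bN} bounds this maximum by $4v/(nx_v)$, which is the first claim. The second follows from~\eqref{eq:bN} because $b_v>0$ implies $N_v\ge n/4$.
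\end{proof}

Next we add up the scales $v$. Their total charge can be unbounded, so we discard the charges at large scales that lie far below $V$, and show that little is lost.

\begin{lemma}\label{lem:single}
There is a function $\beta(\bt)\in[0,80]$, determined by $n$, $x$ and $F$, such that $\E\beta\le8\E V/(nx)$ and every monotone scheme for one task satisfies
\[
\tfrac14\E V\le2\,\E\Big[\sum_ip_it_i\Big]+\E\Big[\beta\sum_ic_i\Big].
\]
\end{lemma}

\begin{proof}
Let $\Lambda=2^7$. Put $\chi_v(\bt)=0$ if $v\ge2nx$ and $V(\bt)>\Lambda^2v$, and put $\chi_v(\bt)=1$ otherwise. Define $\beta=\sum_vb_v\chi_v$. Lemma~\ref{lem:charge} and~\eqref{eq:dyadic} give the bound on $\E\beta$.

The scales $v<2nx$ contribute at most $\sum_{v<2nx}4v/(nx)\le16$ to $\beta$. Suppose that $v\ge2nx$ and $b_v\chi_v>0$. Then $v\ge V/\Lambda^2$ and $A_v<2$. It follows that $v<4V$, since otherwise $A_v\ge A_V(nx+v)/(nx+V)\ge2$. The interval $[2^{-14}V,4V)$ contains $16$ powers of two, each contributing at most $4$. Thus $\beta\le80$.

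For a cheap machine, monotonicity gives $p_i(\bz)\le c_i(\bz)/t_i\le c_i(\bz^{[i]})/t_i$. Let $R_v$ be the event that $\chi_v(\bt^{[i]})=0$ for some cheap $i$. Since $\sum_ip_i=1$,
\begin{equation}\label{eq:split}
w_v\le v\sum_{i:\,t_i>v}p_i
+\sum_{i\text{ cheap}}\frac{w_v}{t_i}\,\chi_v(\bt^{[i]})\,c_i(\bz^{[i]})
+w_v\one_{R_v}.
\end{equation}
Take expectations and sum over $v$. By~\eqref{eq:dyadic}, the left side gives at least $\frac12\E V$. The first term on the right gives at most $2\E\sum_ip_it_i$. By~\eqref{eq:resample}, the second gives at most $\E[\beta\sum_ic_i]$. It remains to show that the third gives at most $\frac14\E V$.

The event $R_v$ is empty unless $v\ge2nx$. Suppose that it occurs because of the cheap machine $i$, and that $V(\bt)\le\Lambda v$. Let $\sigma$ be the speed of the machines with $t_k\le\Lambda v$. The inequalities $V(\bt)\le\Lambda v$ and $V(\bt^{[i]})>\Lambda^2v$ give, respectively,
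\[
\sigma\ge\frac{n}{(\Lambda+1)v}\qquad\text{and}\qquad
\sigma-\frac1{t_i}<\frac n{\Lambda^2v}.
\]
So $1/t_i\ge n/(2\Lambda v)$. Using~\eqref{eq:resample} and $b_v\le4$, we obtain
\begin{align*}
\E[w_v\one_{R_v}]
&\le v\Pr(V>\Lambda v)+\frac{2\Lambda v}{n}\,
\E\Big[\sum_{i\text{ cheap}}\frac{w_v}{t_i}\,\one\{V(\bt^{[i]})>\Lambda^2v\}\Big]\\
&\le v\Pr(V>\Lambda v)+8\Lambda v\Pr(V>\Lambda^2v).
\end{align*}
The sum over $v$ is at most $(2/\Lambda+16/\Lambda)\E V\le\frac14\E V$.
\end{proof}

We now let the tasks draw their charges, one after another, from a common budget.

\begin{theorem}\label{thm:lower}
For every $x>0$, the cost $S$ of any monotone scheme satisfies
\[
S\ge\frac{\min\{nx,\Psi(x)\}}{784}.
\]
\end{theorem}

\begin{proof}
Assume $S<\infty$. Then $\Psi(x)\le n\,\E SC_{\OPT}\le nS$ is finite by~\eqref{eq:V}. Let $\beta^j$ be the function of Lemma~\ref{lem:single} for task $j$, and put
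\[
\theta=\min\Big\{1,\frac{nx}{\Psi(x)}\Big\},\qquad
I^j=\one\Big\{\theta\sum_{l<j}\beta^l\le16\Big\}.
\]
Since $\theta\sum_j\E\beta^j\le8$, Markov's inequality gives $\E I^j\ge\frac12$. Looking at the last $j$ with $I^j=1$ shows that $\theta\sum_jI^j\beta^j\le16+80$ on every input.

Fix the levels of all tasks other than $j$. This fixes $I^j$, leaves the distribution of task $j$ unchanged, and makes $(p_i^j,c_i)_i$ a monotone scheme for that task. Apply Lemma~\ref{lem:single}, multiply by $\theta I^j$, take expectations, and sum over $j$. The result is
\[
\frac{\theta\Psi(x)}8\le2\,\E\sum_{i,j}p_i^jt_i^j
+\E\Big[\Big(\theta\sum_jI^j\beta^j\Big)\sum_ic_i\Big]\le98S.\qedhere
\]
\end{proof}

\section{Expected Social Cost of Mechanism LP}

In this section we prove that $\E[n\mu]=O(nx+\Psi(x))$. It suffices to exhibit an allocation with small maximum load, without regard to incentives. The obstacle is that many tasks may prefer the same machine, while their next choices may be far more costly. We give priority to the tasks whose next choices are unusually far away in level.

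Assume $n\ge12$, and let $\ell=\lceil n/8\rceil$. Fix $x$ and one task, write $V=V_x$, and order the machines by their levels $z_{(1)}<\dots<z_{(n)}$. Let $k$ be the first index at which $\sum_{r\le k}1/t_{(r)}\ge1/(4x)$ or $k=\ell$. Call the first $k$ machines the \emph{front} and the next $\ell$ machines the \emph{reserve}. Put $\tau=z_{(k)}$.

To measure the cost of using only levels beyond $u>0$, define
\[
\varphi_v(s)=\frac{\one\{Q(s)\le v\}}{Q(s)},\qquad
U(u)=\min\Big\{nx,\ \inf\Big\{v:\int_u^{u+1/8}\varphi_v(s)\,ds\ge\frac1{8nx}\Big\}\Big\}.
\]
The function $\varphi_v$ is nonincreasing, so $U$ is nondecreasing. Also $U(u)\ge\min\{nx,Q(u)\}$. The integral is right-continuous in $v$, so the infimum is attained when it is finite.

\begin{lemma}\label{lem:stop}
We have $\E U(\tau)\le2\E V$, and $\E U(\tau+s)\le e^{ns}\E U(\tau)$ for all $s\ge0$.
\end{lemma}

\begin{proof}
The event $\{\tau>u\}$ says that the machines of level at most $u$ number fewer than $\ell$ and have speed less than $1/(4x)$. Condition on these machines and their levels, with $\tau>u$. The other levels are independent, each distributed as $u$ plus an exponential variable of mean one.

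Suppose $v<U(u)$. Then $v<nx$ and $\int_u^{u+1/8}\varphi_v<1/(8nx)$. This forces $\varphi_v(u+1/8)=0$, since otherwise $\varphi_v\ge1/v$ on the whole interval. Hence the machines of level above $u$ and cost at most $v$ have expected speed at most $n\int_u^\infty\varphi_v<1/(8x)$. With probability at least $\frac12$ their speed is less than $1/(4x)$, and then $A_v<2x\cdot\frac1{2x}=1$. Therefore
\[
\Pr(V>v)\ge\tfrac12\Pr(\tau>u)\qquad\text{whenever }U(u)>v.
\]
Since $U$ is nondecreasing and $\tau$ has no atoms, $\Pr(V>v)\ge\frac12\Pr(U(\tau)>v)$. Integrating over $v$ proves the first claim.

Under the same conditioning, no level falls in $(u,u+s]$ with probability at least $e^{-ns}$. So $\Pr(\tau>u+s)\ge e^{-ns}\Pr(\tau>u)$ for all $u,s\ge0$. It follows that $\Pr(\tau+s>u)\le e^{ns}\Pr(\tau>u)$ for all $u\ge0$. Integrating over the level sets of $U$ proves the second claim.
\end{proof}

The spacings $\gamma_r=(n-r+1)(z_{(r)}-z_{(r-1)})$, with $z_{(0)}=0$, are independent exponential variables of mean one (R\'enyi's representation). We measure how sparse the reserve is by
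\[
D=\max_{0\le r\le\ell}\Big(\tfrac32(\gamma_{k+1}+\dots+\gamma_{k+r})-4r\Big)\ge0.
\]

\begin{lemma}\label{lem:D}
The variable $D$ is independent of $\tau$, and $\E e^{D/2}\le2.2$. Moreover, $z_{(k+r)}\le\tau+(D+4r)/n$ for $0\le r\le\ell$.
\end{lemma}

\begin{proof}
The index $k\le\ell$ is a stopping time for the spacings. So $\gamma_{k+1},\dots,\gamma_{k+\ell}$ are independent exponential variables, independent of $\tau$. As $\E e^{3\gamma_1/4}=4$, we get $\E e^{D/2}\le\sum_{r\ge0}(4e^{-2})^r\le2.2$. The last claim holds because $n-2\ell+1\ge2n/3$.
\end{proof}

The next lemma shows that the reserve remains useful when a few of its machines are unavailable. For integers $d\ge0$, let $\pi_d=\sum\binom rh128^{-h}$, where the sum is over integers $r\ge h\ge0$ with $2h-r=d$. Then
\begin{equation}\label{eq:pi}
\sum_{d\ge0}\pi_de^{4d}\le\sum_{r\ge0}\big(e^{-4}(1+e^8/128)\big)^r\le2.
\end{equation}

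\begin{lemma}\label{lem:reserve}
Fix the sorted levels. Suppose that a random set of at most $n/256$ positions in the reserve is blocked, and that any $h$ given positions are all blocked with probability at most $128^{-h}$. Then there is an integer random variable $J\ge0$, with $\Pr(J=d)\le\pi_d$ for all $d$, such that the following holds for $u=\tau+(D+4J+4)/n$. Either $U(u)=nx$, or the unblocked reserve machines of cost at most $U(u)$ have speed at least $1/(64x)$.
\end{lemma}

\begin{proof}
Let $B_r$ count the blocked positions among the first $r$ of the reserve, and put $J=\max_{0\le r\le\ell}(2B_r-r)$. A union bound gives $\Pr(J=d)\le\pi_d$. Since $2B_r-r\le B_r$, we have $J\le n/256$.

Let $1\le s\le\lceil n/64\rceil$ and $r=J+2s-1$. Then $r\le n/256+n/32+1\le\ell$. Among the first $r$ positions, at least $(r-J)/2=s-\frac12$ are unblocked, and hence at least $s$. By Lemma~\ref{lem:D}, the $s$th unblocked reserve machine has level at most $u+8(s-1)/n$. If $v=U(u)<nx$, the speed in question is therefore at least
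\[
\sum_{s=1}^{\lceil n/64\rceil}\varphi_v\Big(u+\frac{8(s-1)}n\Big)
\ge\frac n8\int_u^{u+1/8}\varphi_v\ge\frac1{64x}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:upper}
For every $n\ge2$ and $x>0$, we have $\E SC_{\LP}\le72\,nx+250000\,\Psi(x)$.
\end{theorem}

\begin{proof}
If $n<12$, then $SC_{\LP}\le n\cdot SC_{\OPT}\le12\sum_jV_x^j$. So assume $n\ge12$, and mark the quantities of task $j$ with a superscript. Condition on the sorted levels of all tasks. The assignments of ranks to machines are then independent uniform permutations, one for each task. We allocate in three rounds and count the loads of each round separately. Ties are broken by index.

\emph{Round 0.} Spread each task with $V^j\ge nx/2$ over the machines of cost at most $V^j$. This adds at most $x+V^j/n\le3V^j/n$ to any load.

For any remaining task, the machines of cost at most $V$ have speed at least $1/(4x)$. If $k'$ is the first index at which this speed is reached, then $t_{(k')}\le V$ and $(k'-1)/V<1/(4x)$. Thus $k'-1<n/8$, and so $k=k'$. The front therefore has speed at least $1/(4x)$. Its largest cost is $Q(\tau)\le V<nx$, which implies $Q(\tau)\le U(\tau)$.

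\emph{Round 1.} Process the remaining tasks in nondecreasing order of $q_j=e^{-D^j/2}$. For task $j$, block the $\lfloor q_jn\rfloor$ machines with the largest current loads in this round. If the unblocked machines of its front hold at least half of the front's speed, spread the task over them. Otherwise the task \emph{fails}.

The blocked set is independent of the permutation of task $j$. Thus each position in the front is blocked with probability at most $q_j$. By Markov's inequality,
\begin{equation}\label{eq:fail}
\Pr(j\text{ fails}\mid\text{sorted levels})\le2q_j.
\end{equation}
A successful task has work at most $U^j(\tau^j)$ and adds at most $8x$ to any load. Just before task $j$ is processed, the load of an unblocked machine is at most the work so far in this round divided by $q_jn$. Every earlier task $l$ has $q_l\le q_j$. Considering the last task that a machine receives, we see that its load in this round is at most
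\[
8x+\frac1n\sum_j\frac{U^j(\tau^j)}{q_j}.
\]

\emph{Round 2.} Process the failed tasks in order of their indices. For task $j$, block the $\lfloor n/256\rfloor$ machines with the largest current loads in this round.

Condition further on the machine in each front position of every task, which determines Round 1, and on the permutations of the tasks already processed in Round 2. This determines the blocked set. The reserve of task $j$ is still a uniform ordered sample, without replacement, from the at least $n/2$ machines outside its front. Hence Lemma~\ref{lem:reserve} applies, giving $J^j$ and $u^j$.

If $U^j(u^j)<nx$, spread the task over the machines provided by that lemma. Its work is at most $U^j(u^j)$, and it adds at most $64x$ to any load. Otherwise spread it over its front and keep the resulting loads in a separate account, which is ignored when blocking. Each such load is at most $4x=4U^j(u^j)/n$. Arguing as in Round 1, the load of any machine in this round, including the separate account, is at most
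\[
64x+\frac{256}n\sum_{j\text{ fails}}U^j(u^j).
\]

\emph{Expectations.} Adding the three rounds gives
\[
n\mu\le72nx+\sum_j\Big(3V^j+e^{D^j/2}U^j(\tau^j)\Big)+256\sum_{j\text{ fails}}U^j(u^j).
\]
Fix a task. By Lemmas~\ref{lem:stop} and~\ref{lem:D}, $\E[e^{D/2}U(\tau)]\le4.4\,\E V$. For the last sum, apply the conditional bound $\Pr(J=d)\le\pi_d$ and then~\eqref{eq:fail}. After that, condition on $D$ and use Lemmas~\ref{lem:stop} and~\ref{lem:D} and~\eqref{eq:pi}:
\begin{align*}
\E[\one_{\text{fails}}\,U(u)]
&\le\sum_{d\ge0}\pi_d\,\E\Big[2e^{-D/2}\,U\Big(\tau+\frac{D+4d+4}n\Big)\Big]\\
&\le2e^4\Big(\sum_{d\ge0}\pi_de^{4d}\Big)\,\E[e^{D/2}]\;\E U(\tau)
\le961\,\E V.
\end{align*}
Finally, $3+4.4+256\cdot961<250000$.
\end{proof}

Combining the two bounds gives our main result.

\begin{theorem}\label{thm:main}
Let $C=2\cdot10^8$. Let $n\ge2$, $m\ge1$ and the distributions $F^1,\dots,F^m$ on $(0,\infty)$ be arbitrary, and let the costs $t_i^j\sim F^j$ be independent. Then $\E[n\mu]\le CS$ for every monotone scheme of cost $S$. In particular, every truthful mechanism M satisfies
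\[
\E SC_{\LP}\le C\cdot\E SC_M.
\]
Moreover, with universal implied constants,
\[
\inf_{M\text{ truthful}}\E SC_M=\Theta\Big(\inf_{x>0}\{nx+\Psi(x)\}\Big).
\]
\end{theorem}

\begin{proof}
We have $S>0$ and may assume $S<\infty$. Choose $x$ with $nx=785S$. Theorem~\ref{thm:lower} forces $\Psi(x)\le784S$, and Theorem~\ref{thm:upper} then gives $\E[n\mu]\le CS$. The same choice shows $\inf_x\{nx+\Psi(x)\}\le1569S$. The other direction of the formula follows from Theorem~\ref{thm:upper}, because LP is truthful.
\end{proof}

For one task, $SC_K\le SC_P=SC_{\LP}$ by the pointwise comparison of Gao and Zhang. So we also have the following.

\begin{corollary}
For one task with i.i.d.\ costs, K and P have expected social cost at most $C$ times that of any truthful mechanism.
\end{corollary}

\subsection{Interpreting the bound}

Let every task have the Pareto distribution $F(t)=1-t^{-\alpha}$ on $[1,\infty)$. The minimum cost of a task is Pareto with index $\alpha n$. Given that it equals $s$, the other costs are $s$ times independent draws from $F$. Since $\E[1/t]\le\alpha$, Jensen's inequality gives, for one task,
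\begin{equation}\label{eq:pareto}
\E[SC_P\mid t_{(1)}=s]\ge\frac{ns}{1+(n-1)\alpha}.
\end{equation}

\paragraph{Treating tasks separately loses a factor $\Omega(n)$.}
Take $\alpha=2/n$, so that $\E SC_{\OPT}=2m$. By~\eqref{eq:pareto} and Theorem~\ref{thm:main}, every truthful mechanism for one task has expected cost $\Omega(n)$. Running such mechanisms task by task, as K and P do, costs $\Omega(nm)$.

On the other hand, $V_x=t_{(1)}$ when $t_{(1)}\le x$, and $V_x\le nt_{(1)}$ always. So $\E V_x\le2+2n/x$ for $x\ge1$, and $x=\sqrt m$ gives $\E SC_{\LP}=O(m+n\sqrt m)$. The largest of the $m$ minima has expectation $\Omega(\sqrt m)$, and applying~\eqref{eq:pareto} to that task gives $\E SC_{\LP}=\Omega(n\sqrt m)$. Thus the best truthful expected cost is
\[
\Theta(m+n\sqrt m).
\]
For $m\ge n^2$, this is smaller than the cost of K and P by a factor $\Omega(n)$.

\paragraph{Dominant strategies matter.}
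Take $m=1$ and $\alpha=1/(n-1)$, and give the task to the lowest declaration. If the others are honest, a machine of cost $t\ge1$ that declares $s$ has expected cost $\min\{1,1/s\}\max\{s,t\}$. This is at least $1$, with equality at $s=t$. So the optimal allocation is Bayesian incentive compatible, and its expected cost is $n$. By~\eqref{eq:pareto} and Theorem~\ref{thm:main}, every dominant-strategy truthful mechanism has expected cost $\Omega(n^2)$. Theorem~\ref{thm:main} therefore cannot be extended to Bayesian competitors.

\subsection{Non-identical and correlated costs}

\begin{corollary}\label{cor:kappa}
Suppose that, conditional on some random state, all costs are independent and $t_i^j=Q_i^j(z_i^j)$, where the levels are as before. Suppose also that $Q^j\le Q_i^j\le\kappa Q^j$, where all these functions are positive and nondecreasing and may depend on the state. Then $\E SC_{\LP}\le C\kappa\cdot\E SC_M$ for every truthful M.
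\end{corollary}

\begin{proof}
Condition on the state, and let $\bar t_i^j=Q^j(z_i^j)$. The probabilities and loads of M on $\bt$ form a monotone scheme for the costs $\bar\bt\le\bt$. Also $\mu(\bt)\le\kappa\mu(\bar\bt)$. Apply Theorem~\ref{thm:main} to $\bar\bt$ and average over the state.
\end{proof}

The Appendix shows that no distribution-independent truthful mechanism can replace $C\kappa$ by a factor below $\min\{\frac{n-1}4,\frac\kappa2\}$.

\section{Average-case Approximation Ratio}

We turn to the measure $\ravg$, which gives more weight to inputs with a small optimum. The main theorem carries over when these weights are comparable.

\begin{theorem}\label{thm:ratio}
In the setting of Theorem~\ref{thm:main}, suppose that $T\le SC_{\OPT}\le\kappa T$ with probability at least $1-1/(n^2m)$, for some $T>0$ and $\kappa\ge1$. Then $\ravg(\LP)\le5C\kappa\cdot\ravg(M)$ for every truthful M.
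\end{theorem}

\begin{proof}
Let $G$ be the event in the hypothesis, and let $L=n\kappa T$. Put $\bar t_i^j=\min\{t_i^j,L\}$ and $\bar c_i=\min\{c_i,mL\}$, where $c_i$ are the loads of M. Together with the probabilities of M, the $\bar c_i$ form a monotone scheme for $\bar\bt$. Its cost is at most
\[
\kappa T\,\ravg(M)+\Pr(G^c)\,nmL\le2\kappa T\,\ravg(M).
\]
An allocation attaining $\mu(\bar\bt)$ puts total probability at most $n\mu(\bar\bt)/L$ on pairs with $t_i^j>L$. Move this probability to the fastest machine for each task. On $G$, this adds a total load of at most $\kappa T\cdot n\mu(\bar\bt)/L=\mu(\bar\bt)$, so $\mu(\bt)\le2\mu(\bar\bt)$. Outside $G$, the ratio of LP is at most $n$. By Theorem~\ref{thm:main},
\[
\ravg(\LP)\le\frac{2\,\E[n\mu(\bar\bt)]}T+n\Pr(G^c)\le4C\kappa\,\ravg(M)+1.\qedhere
\]
\end{proof}

In~\cite{GZ22}, the support of $F^j$ begins at some $t^j_{\min}>0$. By a union bound, the hypothesis then holds with $T=\sum_jt^j_{\min}$ and $\kappa=2$ as soon as $F^j(2t^j_{\min})\ge2\ln(nm)/n$ for all $j$. This includes the large-$n$ regime of that paper. It also lets the distributions vary with $n$, and lets $m$ be exponential in $n$.

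Some hypothesis is necessary, as the next theorem shows. Its proof is in the Appendix.

\begin{theorem}\label{thm:impossible}
Let $m=1$ and $n\ge6$. For every truthful mechanism M there are a two-point distribution and a truthful mechanism M$'$ such that, for i.i.d.\ costs from that distribution,
\[
\ravg(M)\ge\frac{n^{1/3}}{15}\,\ravg(M').
\]
\end{theorem}

\section{Conclusion and Future Work}

For independent tasks on i.i.d.\ machines, we determined the least expected social cost of a truthful mechanism without payments up to a universal constant. Knowing the distributions saves at most a constant factor, while linking the tasks can save a factor $\Omega(n)$. For the expected ratio, the same mechanism is approximately optimal when the optimum is concentrated, and no single mechanism is approximately optimal in general.

Several questions remain. First, what is the best constant in Theorem~\ref{thm:main}? We expect it to be far below ours. Second, for machines with very different distributions, is a weighted version of LP approximately optimal if its weights may depend on the distributions? Third, our results concern social cost. The question of Gao and Zhang about the average-case makespan of indivisible tasks is not settled here.

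\section*{Appendix}

\noindent{\bf A: Proof of Theorem~\ref{thm:impossible}.}

Consider one task with all costs in $\{1,H\}$, where $H>1$, and let $k$ be the number of machines of cost $1$. A symmetric mechanism gives some probability $a_k$ to each machine of cost $1$, and some probability $b_k$ to each machine of cost $H$.

\begin{lemma}\label{lem:dichotomy}
Every symmetric truthful mechanism has social cost at least $(n-1)/4$ when $k=1$, or social cost at least $H/2$ when $k=2$.
\end{lemma}

\begin{proof}
If $a_2\ge\frac14$, then by monotonicity each machine of cost $H$ has load at least $\frac14$ when $k=1$. If $a_2<\frac14$, then for $k=2$ the task goes to a machine of cost $H$ with probability at least $\frac12$.
\end{proof}

\begin{lemma}\label{lem:tailored}
If $H\ge n\ge6$, there is a truthful mechanism whose allocation is optimal whenever all costs are in $\{1,H\}$ and $k\le1$.
\end{lemma}

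\begin{proof}
Put
\[
b_0=\tfrac1n,\quad a_1=1,\quad b_1=a_2=0,\quad b_2=a_3=\tfrac1{n-2},\quad
b_3=\tfrac{n-5}{(n-2)(n-3)},
\]
and $a_k=b_k=1/n$ for $k\ge4$. For each $k$ the probabilities sum to one. Since $1/n^2\le b_3\le1/n$, we have
\begin{equation}\label{eq:ab}
b_k\le a_{k+1}\le Hb_k\qquad(0\le k<n).
\end{equation}
To handle arbitrary declarations, first move each one to the nearest point $t$ of $[1,H]$. Then, independently for each machine, round $t$ to $1$ with probability $\rho(t)$ and to $H$ otherwise, where $\rho(t)+(1-\rho(t))/H=1/t$.

Fix the rounded values of the other machines, with $k$ of them equal to $1$. A declaration $t\in[1,H]$ receives probability $p(t)=b_k+\rho(t)(a_{k+1}-b_k)$. On this interval $tp(t)$ is affine, with endpoint values $a_{k+1}$ and $Hb_k$. On each side of the interval $p$ is constant. By~\eqref{eq:ab}, $p(t)$ is nonincreasing and $tp(t)$ is nondecreasing on $(0,\infty)$. The first property rules out gains from understating, and the second rules out gains from overstating.
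\end{proof}

Now let M be truthful. Permuting the machines at random makes M symmetric, keeps it truthful, and does not change $\ravg(M)$ for i.i.d.\ costs. Apply Lemma~\ref{lem:dichotomy} with $H=n^{4/3}$.

In the first case of the lemma, let each cost be $1$ with probability $q/n$ and $H$ otherwise, where $q=n^{-2/3}$. Then $\Pr(k=1)\ge q/2$ and $\Pr(k\ge2)\le q^2/2$. So $\ravg(M)\ge q(n-1)/8\ge\frac5{48}n^{1/3}$. The mechanism of Lemma~\ref{lem:tailored} has $\ravg\le1+Hq^2/2=\frac32$.

In the second case, let each cost be $1$ with probability $1/n$ and $H$ otherwise. Then $\Pr(k=2)=\frac12(1-\frac1n)^{n-1}\ge\frac1{2e}$. So $\ravg(M)\ge n^{4/3}/(4e)$, while $\ravg(P)\le n$.

In both cases the quotient is at least $n^{1/3}/15$. \qed

\bigskip
\noindent{\bf B: The dependence on $\kappa$ in Corollary~\ref{cor:kappa}.}

Let M be a truthful mechanism for one task, and let $\kappa>1$. Apply Lemma~\ref{lem:dichotomy} with $H=\kappa$ to the symmetrization of M. This yields an input in $\{1,\kappa\}^n$ with optimum $1$ on which M costs at least $\min\{\frac{n-1}4,\frac\kappa2\}$. The distribution concentrated on this input satisfies the hypothesis of Corollary~\ref{cor:kappa}. For that distribution, ignoring the declarations and always choosing one fixed machine of cost $1$ is truthful and costs $1$. \qed

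\end{document}
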